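\documentclass[11pt]{article}

\usepackage[margin=0.9in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\allowdisplaybreaks

\theoremstyle{definition}
\newtheorem{proposition}{Proposition}[section]

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mSS}{\mathrm{SS}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ax}[1]{\textbf{#1}}
\newcommand{\mT}{\mathbf{T}}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Transfer with One Fixed Voting Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This study asks how far the transfer axiom can be restricted in characterizations of the Shapley-Shubik power index for $n\geq 3$ players.
Abe (2026) proved that, given efficiency, equal treatment, the null player property, and self-duality, transfer is needed only between two veto-free games.
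We prove that one of the two games can moreover be held fixed at a single explicit game.
If the other game ranges over all voting games, a dictator game can serve as the fixed game without self-duality; for $n\geq 4$, only dictator games can.
Efficiency and the null player property can be replaced by the gain-loss and dummy player properties in the second characterization, and also in the first if $n\geq 4$ and total power is normalized in one veto-free game.
\end{abstract}

\section{Introduction}\label{SEC_INTRO}
The power index of Shapley and Shubik (1954) is the restriction of the Shapley value (Shapley, 1953) to voting games. A sum of voting games is not a voting game, so Shapley's additivity axiom is unavailable on this domain. Dubey (1975) replaced it with the \textit{transfer} axiom, which asks an index $\phi$ to satisfy
\begin{equation}\label{EQ_T}
\phi(v\vee w)+\phi(v\wedge w)=\phi(v)+\phi(w)
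\end{equation}
for all voting games $v$ and $w$. Together with efficiency, equal treatment, and the null player property, transfer singles out the Shapley-Shubik index.

Later work has revised these axioms in several ways. Laruelle and Valenciano (2001) and Malawski (2002) used conditions on the changes in power that occur when one coalition changes its status. Einy and Haimanko (2011) kept transfer and equal treatment, and replaced the other two axioms with the \textit{gain-loss} and dummy player properties. Haimanko (2025) combined transfer and the dummy player property with a consistency condition. The closest result to ours is due to Abe (2026). He added \textit{self-duality}, which gives a game and its dual the same evaluation, and proved that (\ref{EQ_T}) is then needed only when neither $v$ nor $w$ has a veto player. In his axiom, both games still range over a class that contains almost all voting games when the number of players is large.

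Our main result is that $w$ need not vary at all. Let $w^*$ be the game in which a proposal passes if player $1$ supports it or if all the other players do. We show that Abe's characterization remains valid when (\ref{EQ_T}) is required only for $w=w^*$ and veto-free $v$. For $n\geq 4$, this requirement does not imply Abe's axiom even in the presence of equal treatment, the null player property, and self-duality. The usual inclusion-exclusion argument over unanimity games is therefore unavailable. Instead, we use equal treatment to pass information from player $1$ to every other player.

We obtain three further results. First, for $n\geq 4$, efficiency and the null player property can be weakened to gain-loss, the dummy player property, and a normalization in one veto-free game. Second, the characterizations of Dubey (1975) and of Einy and Haimanko (2011) remain valid when $w$ is one fixed dictator game and $v$ is arbitrary. For $n\geq 4$, only dictator games have this property. Third, given efficiency, equal treatment, and the null player property, we find the asymptotically smallest number of pairs at which (\ref{EQ_T}) must be imposed. Self-duality halves it.

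Section \ref{SEC_PREL} fixes the notation, and Section \ref{SEC_AX} states the axioms and the results. Section \ref{SEC_CONC} concludes. The proofs are collected in Section \ref{SEC_PROOF}.

\section{Preliminaries}\label{SEC_PREL}
Fix a player set $N=\{1,\ldots,n\}$ with $n\geq 3$, and put $R=N\setminus\{1\}$. For $T\subseteq N$, let $e_T\in\mR^n$ be the indicator vector of $T$.
A \textit{voting game} is a monotone function $v:2^N\to\{0,1\}$ with $v(\emptyset)=0$ and $v(N)=1$. A coalition $S$ \textit{wins} if $v(S)=1$ and \textit{loses} if $v(S)=0$. We write $\mV_N$ for the set of voting games, and $\vee$ and $\wedge$ for the pointwise maximum and minimum.

For any function $h:2^N\to\{0,1\}$ and any $j\in N$, define
\[
h_{+j}(S)=h(S\cup\{j\}),\qquad h_{-j}(S)=h(S\setminus\{j\}).
\]
Player $j$ is \textit{null} in $h$ if $h_{+j}=h_{-j}$. The \textit{support} $\supp h$ is the set of non-null players. Distinct players $i$ and $j$ are \textit{symmetric} in $v$ if $v(S\cup\{i\})=v(S\cup\{j\})$ whenever $i,j\notin S$. Player $i$ is a \textit{veto player} if $N\setminus\{i\}$ loses. A voting game without veto players is \textit{veto-free}, and $\mV_N^*$ is the set of these games.

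The \textit{dual} of $v\in\mV_N$ is the voting game $d_v(S)=1-v(N\setminus S)$. Duality is an involution that interchanges $\vee$ and $\wedge$, and it preserves null players and symmetric pairs. For nonempty $T\subseteq N$, a coalition wins in the \textit{unanimity game} $u_T$ exactly when it contains $T$. It wins in $o_T:=d_{u_T}$ exactly when it meets $T$. Thus $o_T$ is veto-free if $|T|\geq 2$. We abbreviate the \textit{dictator game} $u_{\{i\}}$ to $u_i$. We use the following fact from Abe (2026, Proposition 3.4):\footnote{If $i$ is a veto player in $v$ and $j$ is a veto player in $d_v$, then $\{j\}$ wins in $v$. Hence $j=i$ and $v=u_i$.}
\begin{equation}\label{EQ_COVER}
\text{if $v\in\mV_N$ is not a dictator game, then $v\in\mV_N^*$ or $d_v\in\mV_N^*$.}
\end{equation}

A \textit{power index} is any map $\phi:\mV_N\to\mR^n$. The Shapley-Shubik index is
\[
\mSS_i(v)=\sum_{S\subseteq N\setminus\{i\}}\frac{|S|!\,(n-|S|-1)!}{n!}\bigl(v(S\cup\{i\})-v(S)\bigr).
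\]
As is well known, deleting null players does not change the index of the remaining players.

\section{Axioms and Results}\label{SEC_AX}
\subsection{Axioms}
We say that $\phi$ satisfies \textit{transfer at $(v,w)$} if (\ref{EQ_T}) holds for this pair. Abe (2026, Proposition 3.5) characterized $\mSS$ by the following five axioms.
\begin{itemize}
\item[] \textbf{Efficiency (E).} The coordinates of $\phi(v)$ sum to $1$ for all $v\in\mV_N$.
\item[] \textbf{Equal Treatment (ET).} $\phi_i(v)=\phi_j(v)$ whenever $i$ and $j$ are symmetric in $v$.
\item[] \textbf{Null Player (NP).} $\phi_i(v)=0$ whenever $i$ is null in $v$.
\item[] \textbf{Self-Duality (SD).} $\phi(d_v)=\phi(v)$ for all $v\in\mV_N$.
\item[] \textbf{Veto-Free Transfer ($\mT^*$).} Transfer holds at $(v,w)$ for all $v,w\in\mV_N^*$.
\end{itemize}

Our two transfer axioms treat $w$ as a fixed parameter.
\begin{itemize}
\item[] \textbf{Transfer with $w$ ($\mT(w)$).} Transfer holds at $(v,w)$ for all $v\in\mV_N$.
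\item[] \textbf{Veto-Free Transfer with $w$ ($\mT^*(w)$).} Transfer holds at $(v,w)$ for all $v\in\mV_N^*$.
\end{itemize}
The main case is the game\footnote{This game also occurs in Abe (2026), in the examples showing that his axioms are independent.}
\[
w^*:=u_1\vee u_R.
\]
Since $w^*$ is veto-free, $\mT^*(w^*)$ is a special case of $\mT^*$. It compares two reforms that favor player $1$. Passing from a veto-free game $v$ to $v\vee w^*$ lets her approve a proposal alone. Passing to $v\wedge w^*$ lets her stop a proposal unless all the others support it. The axiom says that the effect of the second reform does not depend on whether the first has already taken place.

We also consider the following axioms. The first two are used by Einy and Haimanko (2011).
\begin{itemize}
\item[] \textbf{Gain-Loss (GL).} If $v,w\in\mV_N$ and $\phi_i(v)>\phi_i(w)$ for some $i$, then $\phi_j(v)<\phi_j(w)$ for some $j$.
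\item[] \textbf{Dummy Player (DP).} If $v(S\cup\{i\})=v(S)+v(\{i\})$ for all $S\subseteq N\setminus\{i\}$, then $\phi_i(v)=v(\{i\})$.
\item[] \textbf{Normalization (NM).} The coordinates of $\phi(v)$ sum to $1$ for at least one $v\in\mV_N^*$.
\end{itemize}
On voting games, \ax{DP} amounts to \ax{NP} together with $\phi_i(u_i)=1$ for all $i$. Hence \ax{E} and \ax{NP} imply \ax{GL}, \ax{DP}, and \ax{NM}. The index $\mSS$ satisfies \ax{E}, \ax{ET}, \ax{NP}, \ax{SD}, and transfer at every pair. It therefore satisfies all the axioms above.

\subsection{Axiomatization}
Our main result replaces $\mT^*$ by $\mT^*(w^*)$ and leaves Abe's other axioms unchanged.

\begin{proposition}\label{PROP_MAIN}
The index $\mSS$ is the unique power index satisfying \ax{E}, \ax{ET}, \ax{NP}, \ax{SD}, and $\mT^*(w^*)$.
\end{proposition}

These five axioms are independent. Indeed, Abe (2026) gives, for each of his axioms, an index other than $\mSS$ that satisfies the remaining four, and $\mT^*$ implies $\mT^*(w^*)$.

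With at least four players, efficiency can be weakened at the same time.

\begin{proposition}\label{PROP_GL}
Let $n\geq 4$. The index $\mSS$ is the unique power index satisfying \ax{GL}, \ax{NM}, \ax{ET}, \ax{DP}, \ax{SD}, and $\mT^*(w^*)$.
\end{proposition}

If the variable game may have veto players, a dictator game can be used as the fixed game. Self-duality and normalization are then unnecessary. Einy and Haimanko (2011) proved the first statement below with transfer at all pairs in place of $\mT(u_1)$.

\begin{proposition}\label{PROP_DICT}
The index $\mSS$ is the unique power index satisfying \ax{GL}, \ax{ET}, \ax{DP}, and $\mT(u_1)$. In particular, it is the unique power index satisfying \ax{E}, \ax{ET}, \ax{NP}, and $\mT(u_1)$.
\end{proposition}

The choice of the fixed game matters. Without self-duality, we can list all the games that work for $n\geq 4$. With self-duality, we give a necessary condition.

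\begin{proposition}\label{PROP_WHICH}
Let $w\in\mV_N$.
\begin{itemize}
\item[(i)] If $n\geq 4$, then \ax{E}, \ax{ET}, \ax{NP}, and $\mT(w)$ characterize $\mSS$ if and only if $w$ is a dictator game.
\item[(ii)] If $n\geq 5$ and $w$ has neither a veto player nor a one-person winning coalition, then \ax{E}, \ax{ET}, \ax{NP}, \ax{SD}, and $\mT(w)$ do not characterize $\mSS$.
\end{itemize}
\end{proposition}

We next compare our axioms with arbitrary restrictions of transfer. Let $\tau_n$ be the smallest size of a set of pairs such that \ax{E}, \ax{ET}, \ax{NP}, and transfer at these pairs characterize $\mSS$. Define $\tau_n^{\mathrm{SD}}$ in the same way, with \ax{SD} added.

\begin{proposition}\label{PROP_COUNT}
As $n\to\infty$,
\[
\tau_n=(1+o(1))\,|\mV_N|\qquad\text{and}\qquad \tau_n^{\mathrm{SD}}=\left(\tfrac12+o(1)\right)|\mV_N|.
\]
The first asymptotic size is attained by pairs of the form $(v,u_1)$, and the second by pairs of the form $(v,w^*)$ with $v\in\mV_N^*$.
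\end{proposition}

Thus, fixing one of the two games costs asymptotically nothing in the number of pairs.

We close this section with three examples. Observe that, for $v\in\mV_N^*$,
\begin{equation}\label{EQ_HALVES}
(v\vee w^*)_{-1}=v_{-1},\quad (v\vee w^*)_{+1}=w^*_{+1},\quad
(v\wedge w^*)_{-1}=w^*_{-1},\quad (v\wedge w^*)_{+1}=v_{+1}.
\end{equation}
Hence an index satisfies $\mT^*(w^*)$ if, on $\mV_N^*$, it is the sum of a function of $v_{-1}$ and a function of $v_{+1}$.

\begin{itemize}
\item \textit{For $n\geq 4$, the axioms \ax{ET}, \ax{NP}, \ax{SD}, and $\mT^*(w^*)$ do not imply $\mT^*$.}
Let $p(o_R)=1$, $p(u_R)=-1$, and $p(h)=0$ for every other function $h$. Put $f(v)=(p(v_{-1})-p(v_{+1}))e_N$. This index satisfies \ax{ET} and $\mT^*(w^*)$, and it vanishes on games with a null player. It satisfies \ax{SD} because $(d_v)_{\pm1}(S)=1-v_{\mp1}(N\setminus S)$ and $o_R$ is the dual of $u_R$. However, $f$ vanishes at $o_{N\setminus\{2\}}$, at $o_{N\setminus\{3\}}$, and at their meet, while it equals $e_N$ at their join.

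\item \textit{Proposition \ref{PROP_GL} needs \ax{NM}.}
Let $f=\mSS$ on dictator games and $f=\frac12\mSS$ elsewhere. This index satisfies \ax{ET}, \ax{DP}, \ax{SD}, and even $\mT^*$. For \ax{GL}, it suffices to compare $u_i$ with a non-dictator game. In the latter, player $i$ receives less than $1$ and some other player has positive power.

\item \textit{Proposition \ref{PROP_GL} fails for $n=3$.}
Let $p(o_R)=1$, $p(u_R)=2$, and $p(h)=0$ otherwise. Put $t(v)=t(d_v)=p(v_{-1})-p(v_{+1})$ for $v\in\mV_N^*$, and $t(u_i)=0$. This is consistent, because simple majority is the only veto-free game with a veto-free dual. The function $t$ vanishes on games with a null player. Two distinct three-player games have the same Shapley-Shubik vector only if they are dual or both belong to $\{u_N,o_N,\text{simple majority}\}$, where $t=1$. Two different Shapley-Shubik vectors differ strictly in both directions. Hence $f(v)=\mSS(v)+\varepsilon t(v)e_N$ satisfies \ax{GL} for small $\varepsilon>0$. It satisfies the other five axioms by construction.
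\end{itemize}

\section{Conclusion}\label{SEC_CONC}
In the characterizations of Dubey (1975), Einy and Haimanko (2011), and Abe (2026), one of the two games in the transfer axiom can be fixed at a suitable game. What remains of the axiom concerns reforms in favor of one designated player. Under efficiency, equal treatment, and the null player property, self-duality saves asymptotically half of the transfer equations that are otherwise necessary. We have not determined all veto-free games that can replace $w^*$ in Proposition \ref{PROP_MAIN}. For $n\geq 5$, Proposition \ref{PROP_WHICH} shows that each of them has a one-person winning coalition.

\section{Proofs}\label{SEC_PROOF}
Since $\mSS$ satisfies all the axioms, only uniqueness has to be proved in Propositions \ref{PROP_MAIN}--\ref{PROP_DICT}. For every $c\in\mR$, the index $\phi-c\,\mSS$ inherits from $\phi$ each of \ax{ET}, \ax{NP}, \ax{SD}, and transfer at a given pair.

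We split games at player $1$, as in the Shannon expansion of a Boolean function. Let $\one$ be the constant function $1$ on $2^N$; it is not a voting game, and its support is empty. Let $\mH$ be the set of voting games in which player $1$ is null, and let $\mK=(\mH\cap\mV_N^*)\cup\{\one\}$. For $h\in\mH$ and $k\in\mK$ with $h\leq k$, define
\[
[h,k](S)=
\begin{cases}
h(S)&\text{if }1\notin S,\\
k(S)&\text{if }1\in S.
\end{cases}
\]
This is a veto-free game, because $h(R)=1$ and $k(N\setminus\{j\})=1$ for all $j\in R$. Conversely, every $v\in\mV_N^*$ has this form, with $h=v_{-1}$ and $k=v_{+1}$. In $[h,k]$, player $1$ is null if and only if $h=k$. Players $1$ and $j\in R$ are symmetric if and only if $h_{+j}=k_{-j}$. Note that $h_{+j}$ and $k_{-j}$ always belong to $\mH\cup\{\one\}$.

Let $\mV_N^1$ be the set of veto-free games in which player $1$ is null or is symmetric to another player. Define the \textit{potential} of an index $\phi$ to be the function $P:\mH\cup\{\one\}\to\mR$ given by
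\[
P(h)=\phi_1([h,\one])\quad(h\in\mH),\qquad P(\one)=0.
\]
The name, and the idea of determining such a function recursively from efficiency, come from Hart and Mas-Colell (1989).

\medskip
\noindent\textbf{Lemma A1.}
Let $\phi$ satisfy \ax{ET}, \ax{NP}, and transfer at $(v',w^*)$ for all $v'\in\mV_N^1$, and let $P$ be its potential. If $v=[h,k]\in\mV_N^*$ and transfer holds at $(v,w^*)$, then
\[
\phi_1(v)=P(h)-P(k),\qquad
\phi_j(v)=\phi_1(v)+P(k_{-j})-P(h_{+j})\quad\text{for all }j\in R.
\]
\begin{proof}
For $h\in\mH$ and $k\in\mK$, put
\[
X(h)=\phi([h,\one]),\qquad Y(k)=\phi([u_R,k])-\phi(w^*).
\]
We have $w^*=[u_R,\one]$. By (\ref{EQ_HALVES}), transfer at $([h,k],w^*)$ is the equation
\begin{equation}\label{EQ_SPLIT}
\phi([h,k])=X(h)+Y(k).
\end{equation}
Since $X_1(h)=P(h)$, it suffices to prove that, for all $h\in\mH$, $k\in\mK$, and $j\in R$,
\begin{align}
Y_1(k)&=-P(k),\label{EQ_A}\\
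Y_j(k)-Y_1(k)&=P(k_{-j}),\label{EQ_B}\\
X_j(h)-X_1(h)&=-P(h_{+j}).\label{EQ_C}
\end{align}

If $k=\one$, both sides of (\ref{EQ_A}) and (\ref{EQ_B}) vanish. Let $k\neq\one$. Player $1$ is null in $[k,k]$, so (\ref{EQ_SPLIT}) holds for this game, and \ax{NP} gives (\ref{EQ_A}). Next, let $b=k_{-j}$. Since $k$ is veto-free, $b\in\mH$. Players $1$ and $j$ are symmetric in $[b,k]$, so (\ref{EQ_SPLIT}) and \ax{ET} give
\[
X_1(b)+Y_1(k)=X_j(b)+Y_j(k).
\]
Player $j$ is null in $[b,\one]$, so $X_j(b)=0$. This proves (\ref{EQ_B}).

For (\ref{EQ_C}), let $b=h_{+j}$. If $b=\one$, players $1$ and $j$ are symmetric in $[h,\one]$, and both sides vanish. Otherwise $b\in\mH$, and we put $k'=b\vee u_j\in\mH$. Both $\{j\}$ and $N\setminus\{j\}$ win in $k'$, so $k'\in\mK$. Moreover, $h\leq k'$ and $k'_{-j}=b=h_{+j}$. Thus players $1$ and $j$ are symmetric in $[h,k']$. By (\ref{EQ_SPLIT}), \ax{ET}, and (\ref{EQ_B}),
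\[
X_j(h)-X_1(h)=Y_1(k')-Y_j(k')=-P(b).\qedhere
\]
\end{proof}

\noindent\textbf{Lemma A2.}
Let $\phi$ satisfy \ax{E}, \ax{ET}, \ax{NP}, and transfer at $(v',w^*)$ for all $v'\in\mV_N^1$. If $v\in\mV_N^*$ and transfer holds at $(v,w^*)$, then $\phi(v)=\mSS(v)$.
\begin{proof}
Let $P$ be the potential of $\psi=\phi-\mSS$, and let $h\in\mH$. Since $[h,\one]\geq w^*$, transfer at $([h,\one],w^*)$ holds trivially. Lemma A1 gives
\[
\psi_1([h,\one])=P(h),\qquad \psi_j([h,\one])=P(h)-P(h_{+j})\quad(j\in R).
\]
By \ax{E}, these numbers sum to zero. Since $h_{+j}=h$ for $j\notin\supp h$, we obtain
\[
\bigl(|\supp h|+1\bigr)P(h)=\sum_{j\in\supp h}P(h_{+j}).
\]
Every function on the right has a smaller support than $h$. Induction on the size of the support, starting from $P(\one)=0$, shows that $P=0$. Hence $\psi(v)=0$ by Lemma A1.
\end{proof}

\noindent\textbf{Proposition \ref{PROP_MAIN}.}
The index $\mSS$ is the unique power index satisfying \ax{E}, \ax{ET}, \ax{NP}, \ax{SD}, and $\mT^*(w^*)$.
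\begin{proof}
Let $\phi$ satisfy the axioms. By Lemma A2, $\phi=\mSS$ on $\mV_N^*$. By \ax{SD} and (\ref{EQ_COVER}), the equality extends to all non-dictator games. On dictator games it follows from \ax{E} and \ax{NP}.
\end{proof}

Without efficiency, the recursion in Lemma A2 is lost. We replace it by comparisons between games that have the same Shapley-Shubik vector. This use of \ax{GL} is in the spirit of Einy and Haimanko (2011).

\medskip
\noindent\textbf{Lemma B1.}
Let $\phi$ satisfy \ax{GL}, \ax{ET}, \ax{NP}, and $\mT^*(w^*)$. Let $c\in\mR$, and let $P$ be the potential of $\psi=\phi-c\,\mSS$. Suppose that
\begin{equation}\label{EQ_BASE}
P(u_i)=0\quad\text{and}\quad P(u_{\{i,j\}})+P(o_{\{i,j\}})=0\qquad\text{for all distinct }i,j\in R.
\end{equation}
Then $\phi=c\,\mSS$ on $\mV_N^*$.
\begin{proof}
By Lemma A1, it suffices to show that $P(h)=0$ for all $h$. We use induction on $m=|\supp h|$. The cases $m\leq 1$ follow from $P(\one)=0$ and (\ref{EQ_BASE}). Fix $C\subseteq R$ with $|C|=m\geq 2$, and assume that $P$ vanishes whenever the support has fewer than $m$ players. Put
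\[
D=C\cup\{1\},\qquad \mH_C=\{h\in\mH\mid \supp h\subseteq C\}.
\]

Consider a veto-free game $[h,k]$ in which $h$ and $k$ have their supports in $C$. For $j\in C$, the induction hypothesis gives $P(k_{-j})=P(h_{+j})=0$. The players outside $D$ are null. Lemma A1 therefore gives $\psi([h,k])=(P(h)-P(k))e_D$. If two such games have the same Shapley-Shubik vector, their $\phi$-values differ by a multiple of $e_D$, and \ax{GL} forces this multiple to be zero. Thus, for such games,
\begin{equation}\label{EQ_TIE}
\mSS([h,k])=\mSS([h',k'])\quad\Longrightarrow\quad P(h)-P(k)=P(h')-P(k').
\end{equation}
Let $q\in\mH_C$ be the game in which a coalition wins exactly when it contains at least two members of $C$. All members of $D$ are symmetric in $[q,o_C]$ and in $[o_C,\one]$. Hence (\ref{EQ_TIE}) gives
\begin{equation}\label{EQ_QUOTA}
P(q)=2P(o_C).
\end{equation}
If $m=2$, then $q=u_C$, and (\ref{EQ_BASE}) and (\ref{EQ_QUOTA}) give $P(u_C)=P(o_C)=0$. These are the only games with support $C$. From now on, let $m\geq 3$. For games in $\mH_C$, ``maximal losing'' will mean maximal among the losing subsets of $C$.

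\medskip
\textit{Step 1. For all $h\in\mH_C$, we have $P(d_h)=-P(h)$.}

Let $k\in\mH_C$ be veto-free. The veto-free games $[u_C,k]$ and $[d_k,o_C]$ are dual to each other. By (\ref{EQ_TIE}),
\[
P(k)+P(d_k)=P(u_C)+P(o_C).
\]
Taking $k=o_{\{i,j\}}$ for distinct $i,j\in C$ shows that the right side is zero. This proves the claim for veto-free games and their duals. By (\ref{EQ_COVER}), only dictator games remain, and $P$ vanishes on them.

\medskip
For $T\subseteq C$ with $2\leq|T|\leq m-1$, put $\alpha(T)=P(o_T\vee u_{C\setminus T})$.

\medskip
\textit{Step 2. Let $h\in\mH_C$, and let $T$ be maximal losing in $h$. Then}
\begin{align}
P(h\vee u_T)-P(h)&=\alpha(T) &&\text{if } h(C\setminus T)=0 \text{ and } 2\leq|T|\leq m-1,\label{EQ_INC0}\\
P(h\vee u_T)-P(h)&=\alpha(C\setminus T) &&\text{if } h(C\setminus T)=1 \text{ and } 1\leq|T|\leq m-2.\label{EQ_INC1}
\end{align}

In the first case, $h\leq o_T$ because $C\setminus T$ loses, and $o_T$ is veto-free. Consider the veto-free games
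\[
v=[h,o_T],\qquad v'=[h\vee u_T,\ o_T\vee u_{C\setminus T}].
\]
On subsets of $D$, the difference $\delta=v'-v$ equals $1$ at $T$ and at $D\setminus T$, and equals $0$ elsewhere. In particular, $\delta(S)=\delta(D\setminus S)$. Compute $\mSS_i(v')-\mSS_i(v)$ for $i\in D$ on the player set $D$. The terms for $S$ and $D\setminus(S\cup\{i\})$ have the same weight and opposite marginal contributions, so $\mSS(v')=\mSS(v)$. Since $P(o_T)=0$ by the induction hypothesis, (\ref{EQ_TIE}) gives (\ref{EQ_INC0}).

In the second case, let $g$ be the dual of $h\vee u_T$. On subsets of $C$, the games $g$ and $d_h$ differ only at $C\setminus T$, which loses in $g$ and wins in $d_h$. Thus $C\setminus T$ is maximal losing in $g$, and $d_h=g\vee u_{C\setminus T}$. Also, $g(T)=0$ because $h(C\setminus T)=1$. By (\ref{EQ_INC0}), $P(d_h)-P(g)=\alpha(C\setminus T)$. Step 1 turns this into (\ref{EQ_INC1}).

\medskip
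\textit{Step 3. If $T\subseteq C$ and $2\leq|T|\leq m-2$, then $\alpha(T)=\alpha(C\setminus T)$.}

The maximal losing coalitions of $o_T\wedge o_{C\setminus T}$ are $T$ and $C\setminus T$. Make $T$ winning first and $C\setminus T$ second. By (\ref{EQ_INC0}) and then (\ref{EQ_INC1}), $P$ changes by $2\alpha(T)$. In the opposite order, it changes by $2\alpha(C\setminus T)$. Both orders lead to the same game, so the two changes are equal.

\medskip
\textit{Step 4. $P$ vanishes on $\mH_C$.}

Let $h\in\mH_C$ be veto-free, so that each losing subset of $C$ has at most $m-2$ members. Let $T\neq\emptyset$ be maximal losing in $h$. Then
\[
P(h\vee u_T)-P(h)=\alpha(C\setminus T).
\]
Indeed, this is (\ref{EQ_INC1}) if $C\setminus T$ wins. If $C\setminus T$ loses, then $2\leq|T|\leq m-2$, and it follows from (\ref{EQ_INC0}) and Step 3.

Put $\gamma(\emptyset)=P(o_C)$, and put $\gamma(T)=-\alpha(C\setminus T)$ for $1\leq|T|\leq m-2$. Making nonempty maximal losing coalitions winning one at a time leads from $h$ to $o_C$ through veto-free games. Therefore
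\begin{equation}\label{EQ_SUM}
P(h)=\sum_{T\subseteq C:\ h(T)=0}\gamma(T)\qquad\text{for all veto-free }h\in\mH_C.
\end{equation}
For $S\subseteq C$ with $1\leq|S|\leq m-2$, the game $o_{C\setminus S}$ is veto-free and has fewer than $m$ non-null players. Hence (\ref{EQ_SUM}) gives $\sum_{T\subseteq S}\gamma(T)=0$. By induction on $|S|$, we get $\gamma(S)=(-1)^{|S|}\gamma(\emptyset)$ whenever $|S|\leq m-2$.

Since $m\geq 3$, the game $q$ is veto-free, and (\ref{EQ_SUM}) gives $P(q)=(1-m)\gamma(\emptyset)$. By (\ref{EQ_QUOTA}), also $P(q)=2\gamma(\emptyset)$. Hence $\gamma(\emptyset)=0$, and $P$ vanishes on the veto-free games of $\mH_C$. Step 1, (\ref{EQ_COVER}), and (\ref{EQ_BASE}) extend this to all of $\mH_C$.
\end{proof}

\noindent\textbf{Proposition \ref{PROP_GL}.}
Let $n\geq 4$. The index $\mSS$ is the unique power index satisfying \ax{GL}, \ax{NM}, \ax{ET}, \ax{DP}, \ax{SD}, and $\mT^*(w^*)$.
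\begin{proof}
Let $\phi$ satisfy the axioms, and let $P^\phi$ be its potential. For distinct $i,j\in R$, Lemma A1 applied to $o_{\{i,j\}}=[o_{\{i,j\}},o_{\{i,j\}}]$ gives
\[
\phi_j(o_{\{i,j\}})=P^\phi(u_i),\qquad \phi_i(o_{\{i,j\}})=P^\phi(u_j).
\]
By \ax{ET}, there is $c\in\mR$ such that $P^\phi(u_i)=c/2$ for all $i\in R$. Let $P$ be the potential of $\psi=\phi-c\,\mSS$. Since $\mSS_1([u_i,\one])=1/2$, we have $P(u_i)=0$.

Fix distinct $i,j\in R$. Since $n\geq 4$, there is $\ell\in R\setminus\{i,j\}$. Consider the following veto-free game and its dual, which is also veto-free:
\[
v=[u_{\{i,j,\ell\}},o_{\{i,\ell\}}],\qquad d_v=[u_{\{i,\ell\}},o_{\{i,j,\ell\}}].
\]
By Lemma A1,
\[
\psi_\ell(v)-\psi_1(v)=P(u_i)-P(u_{\{i,j\}}),\qquad
\psi_\ell(d_v)-\psi_1(d_v)=P(o_{\{i,j\}})-P(u_i).
\]
These quantities are equal by \ax{SD}, which proves (\ref{EQ_BASE}). By Lemma B1, $\phi=c\,\mSS$ on $\mV_N^*$, and \ax{NM} gives $c=1$. Finally, \ax{SD} and (\ref{EQ_COVER}) cover the other non-dictator games, and \ax{DP} covers the dictator games.
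\end{proof}

\noindent\textbf{Lemma B2.}
$\mT(u_1)$ implies $\mT^*(w^*)$.
\begin{proof}
Let $v\in\mV_N^*$. Since $u_R\leq v$, we have $v\vee u_1=v\vee w^*$ and $(v\wedge w^*)\vee u_1=w^*$. Transfer at $(v,u_1)$ and at $(v\wedge w^*,u_1)$ therefore reads
\begin{align*}
\phi(v\vee w^*)+\phi(v\wedge u_1)&=\phi(v)+\phi(u_1),\\
\phi(w^*)+\phi(v\wedge u_1)&=\phi(v\wedge w^*)+\phi(u_1).
\end{align*}
Subtracting the second equation from the first gives transfer at $(v,w^*)$.
\end{proof}

For an index $\phi$, define $\phi^d(v)=\phi(d_v)$. The operation $\phi\mapsto\phi^d$ fixes $\mSS$ and preserves each of \ax{E}, \ax{GL}, \ax{ET}, \ax{NP}, and \ax{DP}. Moreover, $\phi$ satisfies $\mT(w)$ if and only if $\phi^d$ satisfies $\mT(d_w)$.

\medskip
\noindent\textbf{Proposition \ref{PROP_DICT}.}
The index $\mSS$ is the unique power index satisfying \ax{GL}, \ax{ET}, \ax{DP}, and $\mT(u_1)$. In particular, it is the unique power index satisfying \ax{E}, \ax{ET}, \ax{NP}, and $\mT(u_1)$.
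\begin{proof}
Let $\phi$ satisfy the first list of axioms, and let $P$ be the potential of $\psi=\phi-\mSS$. For nonempty $T\subseteq N$, both $\phi(u_T)$ and $\phi(o_T)$ are multiples of $e_T$ by \ax{ET} and \ax{NP}. By \ax{GL}, they are equal. Hence also $\psi(u_T)=\psi(o_T)$.

Now let $C\subseteq R$ be nonempty. By \ax{DP}, $\psi_1(u_C)=\psi_1(u_1)=0$. The first coordinate of transfer at $(u_C,u_1)$ gives
\[
0=\psi_1([u_C,\one])+\psi_1(u_{C\cup\{1\}})
=P(u_C)+\psi_1(o_{C\cup\{1\}})
=P(u_C)+P(o_C).
\]
The cases $|C|=1$ and $|C|=2$ give (\ref{EQ_BASE}). By Lemmas B2 and B1, $\phi=\mSS$ on $\mV_N^*$.

Since $u_1$ is its own dual, $\phi^d$ satisfies the same axioms. Hence $\phi(d_v)=\mSS(v)=\mSS(d_v)$ for all $v\in\mV_N^*$. By (\ref{EQ_COVER}) and \ax{DP}, $\phi=\mSS$. The second statement follows because \ax{E} and \ax{NP} imply \ax{GL} and \ax{DP}.
\end{proof}

We say that a family $\mF$ of coalitions \textit{determines} $g\in\mV_N$ if no other voting game agrees with $g$ on $\mF$. Let $\chi_g(v)=1$ if $v=g$, and $\chi_g(v)=0$ otherwise.

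\medskip
\noindent\textbf{Lemma C.}
If $\mF$ determines $g$ and $w\in\mV_N$ is constant on $\mF$, then
$\chi_g(v\vee w)+\chi_g(v\wedge w)=\chi_g(v)+\chi_g(w)$ for all $v\in\mV_N$.
\begin{proof}
The value of $\chi_g$ at a game depends only on the restriction of that game to $\mF$. Since $w$ is constant on $\mF$, one of the games $v\vee w$ and $v\wedge w$ agrees with $v$ on $\mF$, and the other agrees with $w$.
\end{proof}

\noindent\textbf{Proposition \ref{PROP_WHICH}.}
Let $w\in\mV_N$.
(i) If $n\geq 4$, then \ax{E}, \ax{ET}, \ax{NP}, and $\mT(w)$ characterize $\mSS$ if and only if $w$ is a dictator game.
(ii) If $n\geq 5$ and $w$ has neither a veto player nor a one-person winning coalition, then \ax{E}, \ax{ET}, \ax{NP}, \ax{SD}, and $\mT(w)$ do not characterize $\mSS$.
\begin{proof}
For a two-person coalition $B$, put $z=\frac12e_B-\frac1{n-2}e_{N\setminus B}$. We use two choices of a game $g$ and a family $\mF$ that determines it.
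\begin{itemize}
\item[(a)] Let $g=u_{N\setminus B}\wedge o_B$, and let $\mF$ consist of $N\setminus B$ and all coalitions of size $n-1$. In a game that agrees with $g$ on $\mF$, every member of $N\setminus B$ is a veto player. The values at the four supersets of $N\setminus B$ are also prescribed. Hence the game is $g$.
\item[(b)] For $n\geq 5$, let the winning coalitions of $g$ be $B$ and all coalitions of size at least $3$. Let $\mF=\{S\mid 2\leq|S|\leq n-2\}$. This family contains all pairs and triples. Every player belongs to a losing pair and every triple wins, so $\mF$ determines $g$ by monotonicity.
\end{itemize}
In both cases, $g$ has no null player, and no member of $B$ is symmetric to a player outside $B$. The same holds for $d_g$. Adding a multiple of $z$ to $\mSS$ at $g$ or at $d_g$ therefore preserves \ax{E}, \ax{ET}, and \ax{NP}.

(i) Sufficiency follows from Proposition \ref{PROP_DICT} by relabeling the players. Suppose that $w$ is not a dictator game. The operation $\phi\mapsto\phi^d$ allows us to replace $w$ by $d_w$, so by (\ref{EQ_COVER}) we may assume that $w$ is veto-free. If no coalition of size $n-2$ wins in $w$, then the winning coalitions of $d_w$ are those of size at least $2$. Since $n\geq 4$, the game $d_w$ is then veto-free and has a winning coalition of size $n-2$. We may thus assume that $w$ is veto-free and that $w(N\setminus B)=1$ for some two-person coalition $B$.

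Then $w$ is constant on the family in (a). By Lemma C, the index $\mSS(v)+\chi_g(v)z$ satisfies $\mT(w)$. It satisfies the other three axioms and differs from $\mSS$.

(ii) Both $w$ and $d_w$ are veto-free. We claim that both are constant on one common family of type (a) or (b). If some two-person coalition $B$ loses in both games, then $N\setminus B$ wins in both, and (a) applies.

Otherwise, every two-person coalition wins in $w$ or in $d_w$. Suppose that such a coalition $B$ wins in $w$. Every two-person coalition disjoint from $B$ then loses in $d_w$, and hence wins in $w$. For $n\geq 5$, two intersecting two-person coalitions are both disjoint from a third. Thus all two-person coalitions win in $w$. If there is no such $B$, all of them win in $d_w$. In either case, one of $w$ and $d_w$ equals $1$ on the family in (b). That family is closed under complements, so the other game equals $0$ on it. This proves the claim.

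For the corresponding $g$ and $z$, define
\[
\phi(v)=\mSS(v)+\bigl(\chi_g(v)+\chi_g(d_v)\bigr)z.
\]
This index differs from $\mSS$ and satisfies \ax{E}, \ax{ET}, \ax{NP}, and \ax{SD}. Lemma C, applied to $w$ and to $d_w$, gives $\mT(w)$.
\end{proof}

\noindent\textbf{Proposition \ref{PROP_COUNT}.}
As $n\to\infty$, $\tau_n=(1+o(1))|\mV_N|$ and $\tau_n^{\mathrm{SD}}=(\frac12+o(1))|\mV_N|$. The first asymptotic size is attained by pairs of the form $(v,u_1)$, and the second by pairs of the form $(v,w^*)$ with $v\in\mV_N^*$.
\begin{proof}
Let $M_n$ be the number of monotone Boolean functions of $n$ variables, and put $\nu=|\mV_N|=M_n-2$. Kleitman (1969) proved that $\log_2M_n=(1+o(1))\binom{n}{\lfloor n/2\rfloor}$. Hence
\[
M_{n-1}=\nu^{1/2+o(1)},\qquad M_{n-2}=\nu^{1/4+o(1)}.
\]
At most $nM_{n-1}$ games have a null player. A game in which two given players are symmetric is described by three monotone functions of the other $n-2$ players, so at most $n^2M_{n-2}^3$ games have a symmetric pair. A game with $v=d_v$ is determined by $v_{-1}$, so there are at most $M_{n-1}$ such games. All three numbers are $o(\nu)$.

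\textit{Lower bounds.} Let $G$ be the set of games with no null player and no symmetric pair. It is closed under duality, and $|G|=(1-o(1))\nu$. For every $f:\mV_N\to\mR$ that vanishes outside $G$, the index
\[
\phi(v)=\mSS(v)+f(v)\bigl(e_{\{1\}}-e_{\{2\}}\bigr)
\]
satisfies \ax{E}, \ax{ET}, and \ax{NP}. These functions $f$ form a vector space of dimension $|G|$. Transfer at one pair imposes one homogeneous linear equation on $f$, so $\tau_n\geq|G|$. The functions that also satisfy $f(v)=f(d_v)$ for all $v$ form a subspace of dimension at least $|G|/2$, and their indices satisfy \ax{SD}. Hence $\tau_n^{\mathrm{SD}}\geq|G|/2$.

\textit{Upper bounds.} By Proposition \ref{PROP_DICT}, the $\nu$ pairs $(v,u_1)$ suffice without \ax{SD}. With \ax{SD}, use (\ref{EQ_COVER}) to choose one veto-free member of each set $\{v,d_v\}$ of non-dictator games. Let $A$ consist of the chosen games and the games in $\mV_N^1$. The estimates above give $|A|\leq(\frac12+o(1))\nu$. Suppose that $\phi$ satisfies \ax{E}, \ax{ET}, \ax{NP}, \ax{SD}, and transfer at $(v,w^*)$ for all $v\in A$. By Lemma A2, $\phi=\mSS$ on $A$. By \ax{SD}, the equality holds on all non-dictator games, and by \ax{E} and \ax{NP} it holds on dictator games.
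\end{proof}

\end{document}
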